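# Nested Fair PCA for Two Groups: Parity Is Possible, Optimality Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

For two groups and one target rank, Min-Max Fair PCA can be solved efficiently, and its solution gives both groups the same marginal loss. We ask what remains true when the subspaces of different ranks must be nested. Our main result is that tractability is lost. It is NP-hard to decide whether optimal subspaces of two given ranks can be chosen nested, and NP-hard to approximate the best ordered basis within some constant factor. A linear number of extra components does not remove the hardness. Parity, which was thought to conflict with nesting, survives: some ordered basis equalizes the marginal losses at every rank. Finally, PCA with a randomly drawn group weight is within a factor $3/2$ of the optimum at every rank in expectation, or within a factor $2$ with equal expected losses. Both constants are optimal.

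## 1 Introduction

Principal Component Analysis (PCA) solves many problems at once. It returns one ordered basis, and every prefix of that basis spans an optimal subspace. A user can therefore choose the dimension after the computation is over.

When the data come from several groups, Min-Max Fair PCA [1, 2] minimizes the largest *marginal loss*: the variance a group gives up by using the common subspace in place of its own. Optimal subspaces of different ranks are then no longer nested. Matakos, Ciaperoni and Mannila [3] call nestedness the *containment* property, and restore it by choosing fair components greedily. For two groups they solve each greedy step exactly.

Their work raises two questions. First, can the *sequence* be optimized, and not only each step? Two groups are the natural place to expect this, since at a single rank the problem has a hidden convexity [2, 4]. Second, must containment sacrifice equality of the marginal losses? Their appendix argues that it must, and this motivates their use of a different, incremental loss.

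The answer to both questions is no. Our contributions are as follows.

- We prove that Fair PCA with containment has no polynomial-time approximation scheme for two groups, unless P = NP (Theorem 5.1). Two ranks suffice. To our knowledge, this is the first hardness result for Min-Max Fair PCA with a bounded number of groups.
- We show that equal marginal loss at all ranks is always compatible with containment (Theorem 6.1).
- We determine the worst-case price of containment for randomized bases: it is $3/2$ without parity and $2$ with parity. For two ranks, the factor $2$ with parity needs no randomness (Theorems 6.2–6.4).

Section 2 discusses earlier work and Section 3 collects background. Section 4 defines the problem, Section 5 presents the hardness result, and Section 6 gives the algorithms. Sections 7 and 8 discuss limitations and conclude. Proofs are in the appendix.

## 2 Related Work

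**Min-Max Fair PCA.** Samadi et al. [1] introduced the marginal loss. Tantipongpipat et al. [2] showed that the semidefinite relaxation is exact for two groups, and that $O(\sqrt k)$ extra dimensions suffice to match the optimum for $k$ groups. Shen et al. [4] solve the two-group case by eigenvalue optimization, and Fries et al. [5] study related worst-case objectives. The known hardness results [2, 6] use an unbounded number of groups. Fair column subset selection is hard for two groups [7], but its feasible set is already combinatorial.

**Nested Solutions.** Containment for Fair PCA is due to [3]. Szwagier and Pennec [8] impose it on other subspace problems. Comparing each prefix with the optimum of its own size is standard in incremental optimization [9].

**Hardness over Matrix Manifolds.** Quadratic optimization over the Grassmannian is NP-hard [10], as is approximating distances between torus orbits [11]. Our problem is more restricted: it involves two matrices and is linear in the projections. The reduction combines three classical ideas. These are the rigidity of representations of Kazhdan groups [12], the encoding of many symmetric matrices in a pair [13], and Naimark's dilation of positive matrices to projections.

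## 3 Preliminaries

**Notation.** The groups have covariance matrices $A,B\in\mathbb R^{n\times n}$. A symmetric matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and positive and negative parts $M^\pm\succeq0$. We put $s_d(M)=\sum_{j\le d}\lambda_j(M)$ and $\langle M,P\rangle=\operatorname{tr}(M^\top P)$. All projections are orthogonal. For a projection $P$ of rank $d$, define
$$L_M(P)=s_d(M)-\langle M,P\rangle,\qquad \mathcal L(P)=\max\{L_A(P),L_B(P)\}.$$
Let $\mathrm{OPT}_d$ be the minimum of $\mathcal L$ at rank $d$. We say that $P$ has *parity* if $L_A(P)=L_B(P)$. Adding a multiple of $I$ to $M$ does not change $L_M$, so we may allow indefinite $A$ and $B$.

We use four known facts.

**Property 1 (Lidskii; Horn; see [14]).** The vector $\lambda(A)-\lambda(B)$ is majorized by $\lambda(A-B)$. If $y$ is majorized by $\lambda(M)$, then some orthonormal basis has $v_j^\top Mv_j=y_j$ for all $j$.

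**Property 2 (Moving a projection).** Let $P,\Pi$ be projections with $\operatorname{rank}P\le\operatorname{rank}\Pi$. Some projection $P'\preceq\Pi$ of the same rank as $P$ has $\|P-P'\|_F^2=2\|(I-\Pi)P\|_F^2$.

Indeed, any such $P'$ whose range contains that of $\Pi P$ satisfies $P'P=\Pi P$.

**Property 3 (Gap Max-Cut [15, 16]).** For some constants $\Delta$ and $\delta_0>0$, the following is NP-hard. Given a graph with $\nu$ vertices, $e$ edges and maximum degree at most $\Delta$, and an integer $0\le\tau\le e$, distinguish between:

- YES: some cut has exactly $\tau$ edges;
- NO: every cut has at most $\tau-\delta_0\nu$ edges.

The usual statement has "at least $\tau$". To obtain "exactly", add $e$ disjoint edges and replace $\tau$ by $\tau+e$.

**Property 4 (Kazhdan's property (T) [12]).** For every finite generating set $\Sigma$ of $\mathrm{SL}_3(\mathbb Z)$ there is $\kappa>0$ with the following property. In every finite-dimensional orthogonal representation, every vector $\xi$ satisfies
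$$\max_{\sigma\in\Sigma}\|\sigma\xi-\xi\|\ge\kappa\|\xi-\bar\xi\|,$$
where $\bar\xi$ is the projection of $\xi$ onto the invariant vectors.

## 4 The Nested Fair PCA Problem

For an ordered orthonormal basis, let $P_d$ be the projection onto its first $d$ vectors.

**Problem 1 (Nested Fair PCA).** Given $A$, $B$, a set of ranks $\mathcal R$ and budgets $t_d$, find an ordered orthonormal basis with $\mathcal L(P_d)\le t_d$ for all $d\in\mathcal R$.

There are two natural objectives. The *peak loss* of a basis is $\max_{1\le d\le n}\mathcal L(P_d)$. Its *ratio* on $\mathcal R$ is the least $\rho$ with $\mathcal L(P_d)\le\rho\,\mathrm{OPT}_d$ for all $d\in\mathcal R$. Ratio $1$ means that containment costs nothing.

**The Dual Problem.** We need the known single-rank duality [2, 4] in the following form.

**Lemma 4.1.** Let $\mathcal P$ consist of the rank-$d$ projections whose range contains a fixed subspace of dimension at most $d$. Let $\mu^*$ maximize
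$$g(\mu)=\min_{P\in\mathcal P}\ \mu L_A(P)+(1-\mu)L_B(P)$$
over $[0,1]$. Then some $P\in\mathcal P$ has $\mathcal L(P)=g(\mu^*)$. If $0<\mu^*<1$, every such $P$ has parity.

Write $g_d$ for $g$ when the fixed subspace is zero. It is concave, vanishes at $0$ and $1$, and has maximum $\mathrm{OPT}_d$. The maximum is attained in the interior, so every optimal projection has parity.

## 5 Hardness for Two Groups

**Theorem 5.1.** There is a constant $\delta>0$ for which the following is NP-hard. The input consists of rational positive semidefinite matrices $A,B$, ranks $d<d'$, and a rational $t>0$ with $\mathrm{OPT}_d=\mathrm{OPT}_{d'}=t$. Distinguish between:

- YES: some ordered basis has $\mathcal L(P_j)\le t$ for every $j=1,\dots,n$;
- NO: every ordered basis has $\max\{\mathcal L(P_d),\mathcal L(P_{d'})\}\ge(1+\delta)t$.

This holds even when $A$ and $B$ have spectral norm $O(1)$ and $t=\Theta(n)$.

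With one group, or with two groups and one rank, the problem is tractable. Theorem 5.1 therefore locates the hardness in the smallest nested case.

**Corollary 5.2.** There is a constant $\delta'>0$ such that, unless P = NP, no polynomial-time algorithm for two groups can do any of the following.

1. Decide whether optimal subspaces of two given ranks can be chosen nested.
2. Approximate the least peak loss, or the least ratio on two given ranks, within a factor $1+\delta'$.
3. Capture the variance required by feasible budgets at ranks $d,d'$ using prefixes that are longer by $\lfloor\delta'n\rfloor$.

Part 3 contrasts with the single-rank problem, where $O(\sqrt k)$ extra dimensions suffice [2].

**Proof Sketch of Theorem 5.1.** Two matrices must simulate many constraints. The first step turns a cut into a choice of one orthogonal matrix. Each vertex receives its own representation of $\mathrm{SL}_3(\mathbb Z)$. An orthogonal matrix that nearly commutes with their direct sum is close to one sign per vertex.

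**Lemma 5.3.** From a Gap Max-Cut instance one can compute, in polynomial time, symmetric integer $m\times m$ matrices $G_1,G_2,G_3,E_1,E_2$ with absolute row sums $O(1)$, and integers $\beta_1,\beta_2=O(m)$. The $G_i$ are strictly diagonally dominant with positive diagonal, and their sum is a scalar matrix $hI$. For orthogonal $R$, put
$$\psi_i(R)=\langle E_i,RG_iR^\top\rangle-\beta_i\qquad(i=1,2).$$
Then $\psi_1(I)=0\le\psi_2(I)$. In the YES case, $\psi_1$ and $\psi_2$ have a common zero. In the NO case, $\psi_1+\psi_2\ge\delta_1m$ everywhere, for a constant $\delta_1>0$.

The second step dilates the $G_i$ to three mutually orthogonal projections. A linear penalty forces any triple of projections to be close to such a dilation.

**Lemma 5.4.** These data determine symmetric $3m\times3m$ matrices $C_1,C_2\succeq I$ of spectral norm $O(1)$, and numbers $\gamma_1,\gamma_2=O(m)$, with the following properties. For a projection $Q$ of rank $m$, put $x_i(Q)=\langle C_i,Q\rangle-\gamma_i$.

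1. Each $x_i$ has a zero.
2. In the YES case, there are $Q_1,Q_2$ with $Q_1Q_2=0$ and $x_1(Q_1)=x_2(Q_2)=0$.
3. In the NO case, $Q_1Q_2=0$ implies $x_1(Q_1)+x_2(Q_2)\ge\delta_2m$, for a constant $\delta_2>0$.

The last step builds $A$ and $B$ so that the optimal subspaces of rank $d$ correspond to the zeros of $x_1$, and those of rank $d'$ to the zeros of $x_2$. Containment then becomes the condition $Q_1Q_2=0$. Appendix A gives all three steps in full.

## 6 Algorithms for Two Groups

**Containment with Parity.** The argument in [3] shows that a prefix with parity may have no extension with parity. Looking ahead removes this obstruction.

**Theorem 6.1.** For all $A,B$, some ordered orthonormal basis has $L_A(P_d)=L_B(P_d)$ for every $d$.

*Proof.* By Property 1, some basis has $v_j^\top(A-B)v_j=\lambda_j(A)-\lambda_j(B)$ for all $j$. Sum over $j\le d$. ∎

**Random-Weight PCA.** Theorem 6.1 does not bound the common loss. For that, we use the following algorithm, which needs one eigendecomposition.

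> **Algorithm 1.** Input: $A$, $B$ and $u\in[0,1/2]$.
> 1. Draw $\mu$ uniformly from $[u,1-u]$.
> 2. Return the eigenvectors of $\mu A+(1-\mu)B$ in decreasing order of eigenvalue.

**Theorem 6.2.** At every rank $d$, Algorithm 1 satisfies:

1. for $u=1/2$: $\ \mathcal L(P_d)\le2\,\mathrm{OPT}_d$;
2. for $u=0$: $\ \mathbb E L_A(P_d)=\mathbb E L_B(P_d)\le2\,\mathrm{OPT}_d$;
3. for $u=1/4$: $\ \max\{\mathbb E L_A(P_d),\mathbb E L_B(P_d)\}\le\frac32\mathrm{OPT}_d$.

By part 1, the hardness factor in Corollary 5.2 cannot exceed $2$. The equality in part 2 comes from integrating along the segment from $B$ to $A$, as in a classical proof of Lidskii's theorem [17].

**Theorem 6.3.** For any two ranks, some ordered basis has parity at both and ratio at most $2$ on them.

**Optimality.** The constants in Theorem 6.2(2), Theorem 6.2(3) and Theorem 6.3 cannot be lowered.

**Theorem 6.4.** Let $\varepsilon>0$.

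1. For some instance and two ranks, every random basis with equal expected losses at both ranks has expected loss above $(2-\varepsilon)\mathrm{OPT}_d$ at one of them.
2. For some instance and two ranks, every random basis gives some group expected loss above $(\frac32-\varepsilon)\mathrm{OPT}_d$ at one of them.

## 7 Limitations

The constant $\delta$ is small, and the exact approximation threshold remains unknown. Our hardness results concern the standard marginal loss. They do not cover the incremental loss of [3], or the ratio taken over all ranks. We do not know whether a single deterministic basis can always combine parity and a constant ratio at every rank. Finally, Theorem 6.1 does not extend to three groups. For covariances $A,2A,B$, parity at rank one requires a common leading eigenvector.

## 8 Conclusion

For two groups, containment is compatible with parity, and randomized bases achieve the optimal factors $3/2$ and $2$ with one eigendecomposition. However, containment removes the tractability of the single-rank problem. Unless P = NP, no efficient method can always approach the best sequence of fair components, even when optimal subspaces of the two relevant ranks can be nested.

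## Appendix A: Proofs for Section 5

All implied constants are independent of the graph. In each step, they are also independent of the large constant being chosen in that step. We repeatedly use two estimates. If $M$ has dimension $O(m)$ and spectral norm $O(1)$, then
$$|\langle M,Z-Z'\rangle|\le O(\sqrt m)\,\|Z-Z'\|_F.\tag{1}$$
For $f\ge0$ and $\Lambda>0$,
$$\Lambda f-C\sqrt{mf}\ge-C^2m/(4\Lambda).\tag{2}$$

### A.1 Proof of Lemma 5.3

**Representations.** Let $\pi_i$ be the diagonal $3\times3$ matrix with $1$ in position $i$ and $-1$ elsewhere. Let $e_{ij}$, for $i\ne j$, be the identity with an additional $1$ in position $(i,j)$. Since $\pi_ie_{ij}\pi_i=e_{ij}^{-1}$, the nine matrices $\pi_i$ and $e_{ij}\pi_i$ are involutions generating $\mathrm{SL}_3(\mathbb Z)$. Call them $\sigma_1,\dots,\sigma_9$.

Give the vertices $v$ distinct primes $p_v\in[w,2w]$, where $w$ is a large constant times $\nu^2$. The prime number theorem guarantees enough primes. Let $\Omega_v$ be the projective plane over $\mathbb F_{p_v}$. Put $q=\min_v|\Omega_v|$ and $N=\sum_v|\Omega_v|$, so that
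$$w^2\nu\le N\le4q\nu.$$
Let $H_r$ be the permutation matrix of $\sigma_r$ on the disjoint union of the $\Omega_v$. It is symmetric because $\sigma_r$ is an involution.

The group acts $2$-transitively on each $\Omega_v$. For $u\ne v$, it maps onto $\mathrm{SL}_3(\mathbb F_{p_u})\times\mathrm{SL}_3(\mathbb F_{p_v})$, by the Chinese remainder theorem applied to elementary matrices. It therefore acts transitively on $\Omega_u\times\Omega_v$. Hence every matrix commuting with $H_1,\dots,H_9$ has the form
$$D+J,\qquad D=\bigoplus_v\alpha_vI_{\Omega_v},\tag{3}$$
where $J$ is constant on each block $\Omega_u\times\Omega_v$.

Number $q$ points in each $\Omega_v$. For each edge $uv$ of the graph, join the equally numbered points of $\Omega_u$ and $\Omega_v$. Let $H_0$ be the resulting adjacency matrix. A sign matrix $S=\bigoplus_v\pm I_{\Omega_v}$ defines a cut, and
$$\langle H_0,SH_0S\rangle=2q\,(e-2\operatorname{cut}(S)).$$

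**Construction.** Put $m=10N$, and index the $N\times N$ blocks by $0,\dots,9$. Let $H$ have diagonal blocks $H_0,\dots,H_9$, identity blocks in positions $(0,r)$ and $(r,0)$ for $r\ge1$, and zeros elsewhere. With $h=2\Delta+32$, set
$$G_1=\operatorname{diag}(1,\dots,10)\otimes I_N,\qquad G_2=H+(\Delta+11)I,\qquad G_3=hI-G_1-G_2.$$
These matrices are strictly diagonally dominant. Write $Z=RHR^\top$. For large integer constants $\Lambda_1,\Lambda_2$, define
$$\psi_1(R)=\Lambda_1\|RG_1R^\top-G_1\|_F^2=2\Lambda_1\big(\|G_1\|_F^2-\langle G_1,RG_1R^\top\rangle\big),$$
$$\psi_2(R)=\Lambda_2\sum_{r=1}^9\big(4N-2\operatorname{tr}Z_{0r}-2\langle H_r,Z_{rr}\rangle\big)+\langle H_0,Z_{00}\rangle-2q(e-2\tau).$$
Each $\psi_i$ is affine in $RG_iR^\top$, and its coefficients $E_i,\beta_i$ satisfy the required bounds.

For $R=I_{10}\otimes S$ we have $\psi_1=0$ and $\psi_2=4q(\tau-\operatorname{cut}(S))$. This proves the claims for $R=I$ and for the YES case.

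**The NO case, block-diagonal $R$.** Let $R=\operatorname{diag}(R_0,\dots,R_9)$. The sum multiplied by $\Lambda_2$ equals
$$f=\sum_{r=1}^9\big(\|R_0-R_r\|_F^2+\|H_rR_rH_r-R_r\|_F^2\big).$$
Thus $\|H_rR_0H_r-R_0\|_F\le3\sqrt f$ for $r=1,\dots,9$. Apply Property 4 to the action by conjugation. The invariant part $D+J$ of $R_0$ has the form (3) and lies within $3\sqrt f/\kappa$ of $R_0$.

This invariant part is an average of orthogonal conjugates of $R_0$, so its spectral norm is at most $1$. Each $\alpha_v$ is one of its eigenvalues, on the zero-sum vectors supported in $\Omega_v$. Hence $J$ has spectral norm at most $2$. Its rank is at most $\nu$, so $\|J\|_F\le2\sqrt\nu$.

The sign matrix $S$ of $D$ is a nearest orthogonal matrix to $D$. Consequently,
$$\|R_0-S\|_F\le2\|R_0-D\|_F\le6\sqrt f/\kappa+4\sqrt\nu.$$
In the NO case, $4q(\tau-\operatorname{cut}(S))\ge\delta_0N$. By (1),
$$\psi_2(R)\ge\Lambda_2f+\delta_0N-O(\sqrt{Nf})-O(N/w).$$
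By (2), this is at least $\delta_0N/2$ once $\Lambda_2$ and $w$ are large. Fix $\Lambda_2$.

**The NO case, general $R$.** Put $f'=\|RG_1-G_1R\|_F^2$, so that $\psi_1(R)=\Lambda_1f'$. Distinct diagonal values of $G_1$ differ by at least $1$. Thus $R$ is within $\sqrt{f'}$ of its block-diagonal part.

The blockwise polar factor of that part is a nearest orthogonal matrix to it. So $R$ is within $2\sqrt{f'}$ of a block-diagonal orthogonal matrix, and
$$\psi_1(R)+\psi_2(R)\ge\Lambda_1f'+\delta_0N/2-O(\sqrt{Nf'})\ge\delta_0N/4$$
for large $\Lambda_1$. Take $\delta_1=\delta_0/40$. ∎

### A.2 Proof of Lemma 5.4

**Construction.** Split $\mathbb R^{3m}$ into three blocks of size $m$, with projections $\Pi_1,\Pi_2,\Pi_3$. Read these indices modulo $3$. Let $T_i$ be the $3m\times m$ matrix with $G_i^{1/2}$ in block $i$ and zeros elsewhere. Put
$$T=T_1+T_2+T_3,\qquad W_i=T_iG_i^{-1},\qquad K_i=(W_{i+1}-W_{i+2})(W_{i+1}-W_{i+2})^\top.$$
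Since $I\preceq G_i\preceq hI$, all these matrices have spectral norm $O(1)$. Moreover,
$$T^\top T=hI,\qquad T^\top W_i=I,\qquad W_i^\top W_i=G_i^{-1},\qquad W_i^\top W_j=0\quad(i\ne j).$$
For $i=1,2$ and a large integer constant $\Lambda$, define
$$C_i=\Lambda(K_i-K_3)+TE_iT^\top,\qquad\gamma_i=\beta_i-\Lambda\operatorname{tr}G_i^{-1}.$$
Once $\Lambda$ is fixed, we add a constant multiple of $I$ to ensure $C_i\succeq I$. We adjust $\gamma_i$ so that $x_i$ is unchanged.

**The YES case.** For orthogonal $R$, let $\widehat R=I+T(R-I)T^\top/h$. This matrix is orthogonal and satisfies $\widehat RT=TR$. It fixes every $W_i-W_j$, because $T^\top(W_i-W_j)=0$.

The projections $Q_i=\widehat R\,\Pi_i\widehat R^\top$ are mutually orthogonal. For $i=1,2$,
$$\langle K_i,Q_i\rangle=0,\qquad\langle K_3,Q_i\rangle=\operatorname{tr}G_i^{-1},\qquad T^\top Q_iT=RG_iR^\top.$$
Thus $x_i(Q_i)=\psi_i(R)$, which proves part 2.

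**Existence of zeros.** Taking $R=I$ shows that $x_1$ has a zero and that $x_2$ takes a nonnegative value. Now let $Q$ project onto the range of
$$\Gamma=W_2-(T_1+T_3)(G_1+G_3)^{-1}.$$
Direct multiplication gives
$$\Gamma^\top(W_3-W_1)=0,\qquad \Gamma^\top(W_2-W_1)=\Gamma^\top \Gamma=G_2^{-1}+(G_1+G_3)^{-1}.$$
Therefore $Q$ has rank $m$, $\langle K_2,Q\rangle=0$ and $\langle K_3,Q\rangle=\operatorname{tr}\Gamma^\top \Gamma$. It follows that $x_2(Q)\le-\Lambda m/h+O(m)<0$ for large $\Lambda$. The Grassmannian is connected, so $x_2$ has a zero.

**The NO case.** Suppose $Q_1Q_2=0$. Put $Q_3=I-Q_1-Q_2$ and
$$f=\sum_{i=1}^3\langle K_i,Q_i\rangle=\sum_{i=1}^3\|Q_i(W_{i+1}-W_{i+2})\|_F^2.$$
Since $\operatorname{tr}K_3=\operatorname{tr}G_1^{-1}+\operatorname{tr}G_2^{-1}$,
$$x_1(Q_1)+x_2(Q_2)=\Lambda f+\sum_{i=1}^2\big(\langle E_i,T^\top Q_iT\rangle-\beta_i\big).\tag{4}$$

Write $\approx$ for Frobenius distance $O(\sqrt f)$. Define $Z_i=Q_i(W_i-W_{i+1})$. By the definition of $f$, also $Z_i\approx Q_i(W_i-W_{i+2})$. Applying $I=Q_1+Q_2+Q_3$ to $W_i-W_j$ now gives
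$$W_i-W_j\approx Z_i-Z_j.\tag{5}$$
The $Z_i$ have mutually orthogonal ranges, so
$$G_i^{-1}=(W_i-W_{i+1})^\top(W_i-W_{i+2})\approx Z_i^\top Z_i.$$
The matrix $Z_iG_i^{1/2}$ maps $\mathbb R^m$ into the $m$-dimensional range of $Q_i$. Comparing singular values,
$$\|Z_iG_iZ_i^\top-Q_i\|_F=\|G_i^{1/2}Z_i^\top Z_iG_i^{1/2}-I\|_F=O(\sqrt f).$$

Multiplying (5) by $T^\top$ shows that $T^\top Z_i\approx R'$ for all $i$, where $R'=T^\top Z_1$. Hence $T^\top Q_iT\approx R'G_iR'^\top$. Summing over $i$ gives $R'R'^\top\approx I$. The orthogonal polar factor $R$ of $R'$ therefore satisfies $R\approx R'$, and
$$T^\top Q_iT\approx RG_iR^\top.$$
By (1) and Lemma 5.3, expression (4) is at least $\Lambda f+\delta_1m-O(\sqrt{mf})$. By (2), this is at least $\delta_1m/2$ for large $\Lambda$. ∎

### A.3 Proof of Theorem 5.1

**Construction.** Define four isometries from $\mathbb R^{3m}$ to $\mathbb R^{6m}$:
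$$F_1=\binom I0,\qquad\bar F_1=\binom0I,\qquad F_2=\frac15\binom{3I}{4I},\qquad\bar F_2=\frac15\binom{-4I}{3I}.$$
Put
$$X=-\tfrac{25}{16}\bar F_1C_2\bar F_1^\top,\qquad Y=\tfrac{25}{16}\bar F_2C_1\bar F_2^\top,\qquad A_0=2X-Y,\qquad B_0=2Y-X.$$
The kernel of $X$ is the range of $F_1$, and its other eigenvalues are at most $-1$. The kernel of $Y$ is the range of $F_2$, and its other eigenvalues are at least $1$. Also $F_1^\top YF_1=C_1$ and $F_2^\top XF_2=-C_2$.

For a large integer constant $c$, let $t=cm$ and
$$a=\frac{t-\gamma_1-\operatorname{tr}A_0}{5m},\qquad a'=\frac{t+2\gamma_2}m,\qquad b=\frac{t-\gamma_2+\operatorname{tr}B_0}{5m},\qquad b'=\frac{t+2\gamma_1}m.$$
Thus $a,b=c/5+O(1)$ and $a',b'=c+O(1)$. Define $A$ and $B$ to be block diagonal:

| Block | Size | $A$ | $B$ |
|---|---|---|---|
| 0 | $6m$ | $A_0$ | $B_0$ |
| 1 | $5m$ | $-aI$ | $b'I$ |
| 2 | $m$ | $-a'I$ | $b'I$ |
| 3 | $5m$ | $-a'I$ | $bI$ |

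Take $d=6m$ and $d'=11m$. For large $c$, the sorted eigenvalues are:

| Positions | $A$ | $B$ |
|---|---|---|
| $1,\dots,d$ | those of $A_0$ | $b'$ |
| $d+1,\dots,d'$ | $-a$ | $b$ |
| $d'+1,\dots,17m$ | $-a'$ | those of $B_0$ |

For a rank-$m$ projection $Q$ on $\mathbb R^{3m}$, define projections of ranks $d$ and $d'$ by
$$V(Q)=F_1QF_1^\top\oplus I\oplus0\oplus0,\qquad V'(Q)=I-(F_2QF_2^\top\oplus0\oplus0\oplus I).$$
Since $F_1^\top F_2=\frac35I$,
$$\|V(Q_1)(I-V'(Q_2))\|_F=\tfrac35\|Q_1Q_2\|_F.\tag{6}$$
The two tables give
$$\begin{aligned}
L_A(V(Q))&=\operatorname{tr}A_0+5ma+\langle C_1,Q\rangle&&=t+x_1(Q),\\
L_B(V(Q))&=mb'-2\langle C_1,Q\rangle&&=t-2x_1(Q),\\
L_A(V'(Q))&=ma'-2\langle C_2,Q\rangle&&=t-2x_2(Q),\\
L_B(V'(Q))&=5mb-\operatorname{tr}B_0+\langle C_2,Q\rangle&&=t+x_2(Q).
\end{aligned}\tag{7}$$

**The single-rank optima.** Put $M_1=(2A+B)/3$ and $M_2=(A+2B)/3$. On block 0 they equal $X$ and $Y$. On blocks 1, 2, 3 their values are, up to $O(1)$,
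$$M_1:\ (c/5,\,-c/3,\,-3c/5),\qquad M_2:\ (3c/5,\,c/3,\,-c/5).$$
For large $c$, all their nonzero eigenvalues have absolute value at least $1$.

The $V(Q)$ are exactly the rank-$d$ projections whose range contains the positive eigenspaces of $M_1$ and is orthogonal to the negative ones. The same holds for $V'(Q)$, $d'$ and $M_2$. By (7), all projections $P,P'$ of ranks $d,d'$ therefore satisfy
$$\begin{aligned}
\tfrac23L_A(P)+\tfrac13L_B(P)&=t+\langle M_1^+,I-P\rangle+\langle M_1^-,P\rangle,\\
\tfrac13L_A(P')+\tfrac23L_B(P')&=t+\langle M_2^+,I-P'\rangle+\langle M_2^-,P'\rangle.
\end{aligned}\tag{8}$$
So both optima are at least $t$. They equal $t$ by (7) and Lemma 5.4(1).

**The YES case.** Take $Q_1,Q_2$ from Lemma 5.4(2). By (6), $V(Q_1)\preceq V'(Q_2)$. By (7), both groups have loss $t$ at both projections.

Placing $v$ in position $j$ changes $L_M$ by $\lambda_j(M)-v^\top Mv$. We order the basis in five stages.

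1. Take the range of $F_1Q_1$. Here $L_A=O(m)\le t$ for large $c$, and $L_B$ increases.
2. Take block 1. Now $L_A$ increases and $L_B$ is constant. Both end at $t$.
3. Take the range of $V'(Q_2)-V(Q_1)$. Each group's increments sum to zero. By Property 1, this space has a basis with $v^\top Av=-a$ for every vector, which keeps $L_A=t$. Order it by decreasing $v^\top Bv$. The increments of $L_B$ are then nondecreasing, so their partial sums are nonpositive.
4. Take block 3. Here $L_A$ is constant and $L_B$ decreases.
5. Take the range of $F_2Q_2$. Here $L_A$ decreases. The loss $L_B$ changes by $O(1)$ per step and ends at zero, so $L_B=O(m)\le t$.

Every prefix thus has $\mathcal L\le t$. Fix $c$.

**The NO case.** Suppose that $P\preceq P'$ have ranks $d,d'$ and that both satisfy $\mathcal L\le t+\eta m$. By (8),
$$\langle M_1^+,I-P\rangle+\langle M_1^-,P\rangle\le\eta m.$$
Use Property 2 to move $P$ into the nonnegative spectral subspace of $M_1$. Use it again to move the complement of the result, within that subspace, into $\ker M_1$. This gives $Q_1$ with $\|P-V(Q_1)\|_F=O(\sqrt{\eta m})$. In the same way, $\|P'-V'(Q_2)\|_F=O(\sqrt{\eta m})$ for some $Q_2$.

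Since $P(I-P')=0$, equation (6) gives $\|Q_1Q_2\|_F=O(\sqrt{\eta m})$. By Property 2 we may move $Q_2$ a distance of this order so that $Q_1Q_2=0$. Now (1) and (7) imply
$$x_1(Q_1)+x_2(Q_2)\le L_A(P)+L_B(P')-2t+O(\sqrt\eta\,m)\le2\eta m+O(\sqrt\eta\,m).$$
For a small constant $\eta$, this contradicts Lemma 5.4(3). Take $\delta=\eta/c$.

**Rational input.** Only the square roots $G_i^{1/2}$ may be irrational. By diagonal dominance, $G_i$ is a sum of $O(m)$ matrices $zz^\top$, where each $z$ has one or two nonzero entries, all $\pm1$. Replace $G_i^{1/2}$ by the integer matrix with these rows. This embeds the construction of A.2 isometrically as a rational subspace $\mathcal H$ of $\mathbb R^{O(m)}$. With the identity on $\mathcal H$ represented by the projection onto $\mathcal H$, all data are rational and computable in polynomial time.

Block 0 then occupies $\mathcal H\oplus\mathcal H$. On the unused directions, let both $A$ and $B$ equal $-2cI$. These eigenvalues lie below all the others, and $M_1,M_2\preceq-I$ there. Exclude these directions from $V$ and $V'$, and place them last in the YES basis. The argument is otherwise unchanged. Finally, add $2cI$ to both matrices to make them positive semidefinite. ∎

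### A.4 Proof of Corollary 5.2

Parts 1 and 2 follow directly from Theorem 5.1.

For part 3, take budgets $t$ at both ranks, and move the first $\lfloor\delta'n\rfloor$ vectors of the returned basis to its end. The spectral norms are bounded, so the new prefixes of lengths $d,d'$ have loss at most $t+O(\delta'n)$. Since $t=\Theta(n)$, this is below $(1+\delta/2)t$ for small $\delta'$. Evaluating these losses distinguishes YES from NO. ∎

## Appendix B: Proofs for Sections 4 and 6

### B.1 Proof of Lemma 4.1

For fixed $\mu$, the minimizers correspond to the leading subspaces of a compression of $\mu A+(1-\mu)B$. They form a Grassmannian, which is connected. By Danskin's theorem, the right and left derivatives of $g$ are respectively the minimum and maximum of $L_A-L_B$ over this set.

At an interior $\mu^*$, these derivatives bracket zero. Some minimizer therefore has $L_A=L_B=g(\mu^*)$. If $\mu^*=1$, some minimizer has $L_B\le L_A=g(1)$. The case $\mu^*=0$ is symmetric.

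Finally, suppose $\mu^*$ is interior and $\mathcal L(P)=g(\mu^*)$. A strictly weighted average of the two losses is then at least their maximum, so they are equal. ∎

### B.2 Proof of Theorem 6.2

For part 1, $\mathcal L(P_d)\le L_A(P_d)+L_B(P_d)=2g_d(1/2)\le2\,\mathrm{OPT}_d$.

Write $g=g_d$. At every $\mu$ where $g$ is differentiable, the output has
$$L_A=g+(1-\mu)g',\qquad L_B=g-\mu g'.$$
The function $g$ is Lipschitz, so integration by parts gives
$$\int_u^{1-u}L_A\,d\mu=u\,g(1-u)-(1-u)g(u)+2\int_u^{1-u}g\,d\mu.$$
The formula for $L_B$ exchanges $g(u)$ and $g(1-u)$. For $u=0$, both integrals equal $2\int_0^1g\le2\,\mathrm{OPT}_d$.

For $u=1/4$, put $z=g(1/4)$. Concavity and $g(0)=0$ give $g(\mu)\le4z\mu$ on $[1/4,1/2]$. Hence $\int_{1/4}^{3/4}g\le\frac38z+\frac14\mathrm{OPT}_d$, and
$$\mathbb EL_A\le2\left(\tfrac14\mathrm{OPT}_d-\tfrac34z+\tfrac34z+\tfrac12\mathrm{OPT}_d\right)=\tfrac32\mathrm{OPT}_d.$$
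The bound for $B$ is symmetric. ∎

### B.3 Proof of Theorem 6.3

Let $d<d'$. Since $L_{-M}(I-P)=L_M(P)$, we may assume $\mathrm{OPT}_d\le\mathrm{OPT}_{d'}$ by passing to complements. Choose an optimal $P$ of rank $d$. Both of its losses equal $\mathrm{OPT}_d$.

For symmetric $M$, let $\theta_j$ be the sorted eigenvalues of its compression to $\ker P$. By interlacing, $\theta_j\ge\lambda_{d+j}(M)$. The best rank-$d'$ extension $P'\succeq P$ for $M$ therefore has
$$L_M(P')=\sum_{j>d'-d}\big(\theta_j-\lambda_{d+j}(M)\big)\le\sum_j\big(\theta_j-\lambda_{d+j}(M)\big)=L_M(P).$$
Apply this to $M=\mu A+(1-\mu)B$. The function $g$ of Lemma 4.1, for extensions of $P$, satisfies
$$g(\mu)\le g_{d'}(\mu)+L_M(P)\le g_{d'}(\mu)+\mathrm{OPT}_d.$$
If $g$ has an interior maximizer, the lemma gives an extension with parity and loss at most $2\,\mathrm{OPT}_{d'}$. Otherwise it gives an extension with loss at most $\mathrm{OPT}_d\le\mathrm{OPT}_{d'}$. That extension is optimal at rank $d'$, so it too has parity. ∎

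### B.4 Proof of Theorem 6.4

Both instances are diagonal, and $N$ is a large integer. The *type* of a coordinate is its pair of entries in $A$ and $B$. Its *mass* at rank $d$ is the corresponding diagonal entry of $\mathbb EP_d$. Masses lie in $[0,1]$, sum to $d$, and are nondecreasing in $d$.

**Part 1.** Take one coordinate of type $(1,-N)$, and $N$ coordinates of each of the types $(0,-1/N)$ and $(-1,0)$. Let $p,y,z$ be the total masses of these three types. At ranks $1$ and $N$,
$$\mathbb EL_A=1-p+z,\qquad\mathbb EL_B=Np+y/N.$$
Selecting the second type shows $\mathrm{OPT}_N\le1$.

Equal expected losses at rank $1$ imply $1-p\le Np+1/N$, and hence $Np\ge1-2/N$. This inequality persists at rank $N$. If the common loss there is at most $2$, then $z\le2$ and $y\ge N-3$. Thus the common loss is at least $2-5/N$.

**Part 2.** Take one coordinate of type $(1,-1)$. Add $N^2$ coordinates of each of the types
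$$(0,1/N),\qquad(1/N^2,0),\qquad(0,-1/N^2),\qquad(-1/N,0),$$
with total masses $z_1,\dots,z_4$. Use ranks $d=N^2$ and $d'=3N^2$, and let $p\le p'$ be the masses of the single coordinate at these ranks.

Selecting that coordinate and $N^2-1$ coordinates of the first type gives $\mathrm{OPT}_d\le1+1/N$. Selecting the first three types gives $\mathrm{OPT}_{d'}\le1$.

We may assume that all four expected losses are at most $2$. At rank $d$, we have $\mathbb EL_B\ge z_2/N$, so $z_2\le2N$ and
$$\mathbb EL_A(P_d)\ge2-1/N^2-p-z_2/N^2\ge2-p-3/N.$$
At rank $d'$, we have $\mathbb EL_A\ge z_4/N$, so $z_4\le2N$ and $z_3\ge N^2-1-2N$. Thus
$$\mathbb EL_B(P_{d'})\ge p'+z_3/N^2\ge1+p'-3/N.$$
The two bounds sum to at least $3-6/N$. One of the two losses is therefore at least $3/2-3/N$. ∎
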